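# A short proof of the semilocal convergence of the super-Halley method with Hölder continuous second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Prashanth and Gupta on the semilocal convergence of the super-Halley method in Banach spaces. The second Fréchet derivative is assumed to be bounded and Hölder continuous with exponent $p\in(0,1]$, and the starting point to satisfy their conditions. We obtain their existence and uniqueness regions and their a priori error bounds, after correcting two misprints in the statement. When the conditions hold strictly, the bounds give R-order at least $2+p$. The system of recurrence relations is replaced by a single induction on explicit bounds, which uses only Taylor's formula and the Banach lemma. Two examples are included.

## 1. Introduction

Nonlinear integral equations, boundary value problems and optimality conditions all lead to equations of the form

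$$F(x)=0, \tag{1}$$

where $F$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. A semilocal convergence theorem for an iterative method derives the existence of a solution $x^*$, and the convergence of the iterates $x_n$ to it, from data at $x_0$ and bounds on the derivatives of $F$. The convergence has R-order at least $q>1$ if $\|x^*-x_n\|\le C\theta^{q^n}$ for some $C>0$ and $\theta\in(0,1)$.

Two techniques are common for third order methods. The first compares the iterates with a scalar majorizing sequence. See Ezquerro and Hernández [2] for the super-Halley method and Ling and Xu [7] for Halley's method. The second controls the iterates by a system of recurrence relations. Candela and Marquina [1] used it for Halley's method, and Gutiérrez and Hernández [5] for the super-Halley method, with $F''$ Lipschitz continuous. A nonlinearity as simple as $|x|^{2+p}$, $0<p<1$, violates this hypothesis near the origin. Hernández and Salanova [6] treated Chebyshev's method with $F''$ only Hölder continuous, and Prashanth and Gupta [9] did the same for the super-Halley method. The later work [10], under an $\omega$-continuity condition, also uses recurrence relations.

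Our subject is the main theorem of [9]. The proof there introduces two coupled nonlinear recursions and studies them in three lemmas. It links them to the iterates through a four-integral identity and a six-part induction. It then estimates sums of products of their terms, with a separate argument for the boundary case.

We show that the recursions are unnecessary, because the explicit bounds to which they lead already reproduce themselves from one step to the next. Suppose that $\|F'(x_n)^{-1}\|$ grows at most like $\Delta^{-n}$, where $\Delta<1$, and that the Newton correction contains a factor $\Delta^n$. The next residual is at least quadratic in the correction, so it contains $\Delta^{2n}$. One factor $\Delta^n$ pays for the inverse and the other passes to the next correction. This gives one induction, with no distinction of cases.

The constants and the form of the error bound are due to [9], and the uniqueness argument is the standard one, also used there. Writing a step as two linear equations is known; see Gundersen and Steihaug [4]. Verifying that an iteration preserves a prescribed family of bounds is a classical idea, used for instance by Potra and Pták [8] and by Ferreira and Svaiter [3]. Our contribution is the resulting short proof for the super-Halley method.

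Section 2 fixes the hypotheses and estimates the residual after one step. Section 3 contains the induction, and Section 4 the convergence theorem. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminary results

Let $F$ be twice Fréchet differentiable on $\Omega$, and let $x_0\in\Omega$. Write $\Gamma_n=F'(x_n)^{-1}$. The super-Halley method is

$$
\begin{aligned}
y_n&=x_n+u_n, & u_n&=-\Gamma_nF(x_n),\\
x_{n+1}&=y_n+w_n, & w_n&=\tfrac12L_n(I-L_n)^{-1}u_n,
\end{aligned}\tag{2}
$$

where $L_n=\Gamma_nF''(x_n)\Gamma_nF(x_n)$ is the linear operator $h\mapsto-\Gamma_nF''(x_n)(u_n,h)$. We assume that $\Gamma_0$ exists and that, for all $x,y\in\Omega$,

$$
\|\Gamma_0\|\le\beta,\quad \|\Gamma_0F(x_0)\|\le\eta,\quad \|F''(x)\|\le M,\quad \|F''(x)-F''(y)\|\le K\|x-y\|^p, \tag{3}
$$

with $\beta,\eta,M>0$, $K\ge0$ and $p\in(0,1]$. Put

$$q=2+p,\qquad a=M\beta\eta,\qquad b=K\beta\eta^{1+p}.$$

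Let $r_0\approx0.3808$ be the smallest positive zero of $P(x)=2x^4-9x^3+32x^2-32x+8$. The conditions of [9] on the starting point are

$$
a\le r_0,\qquad b\le\Phi_p(a):=\frac{(p+1)(p+2)P(a)}{8(1-a)}. \tag{4}
$$

Define

$$
\begin{gathered}
c=\frac{b}{(p+1)(p+2)},\qquad s=\frac{a}{2(1-a)},\qquad \Delta=1-a(1+s),\\
\gamma=\frac1{\Delta^2}\Big(\frac{c}{1-a}+2as+\frac{as^2}2\Big),\qquad R=\frac{1+s}{1-\gamma\Delta}.
\end{gathered}\tag{5}
$$

In the notation of [9], $a=a_0$, $b=b_0$, $\Delta=1/f(a_0)$ and $\gamma=f(a_0)^2g(a_0,b_0)=a_1/a_0$.

Since $P(0)>0>P(1/2)$, we have $a<1/2$ and hence $s<1/2$. Clearing denominators gives

$$
8(1-a)^2\Delta^2(1-\gamma)=2(2-4a+a^2)^2-8(1-a)(c+a^2)-a^3=P(a)-8(1-a)c,
$$

so the second condition in (4) says exactly that $\gamma\le1$. The only consequences of (4) and of the definition of $\gamma$ that the proof needs are

$$
a<\tfrac12,\qquad 0<\Delta<1,\qquad 0<\gamma\le1,\qquad c+2as+\tfrac12as^2\le\gamma\Delta^2. \tag{6}
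$$

By (3), $F'$ is Lipschitz with constant $M$. For $x,y,z\in\Omega$, Taylor's formula with integral remainder gives

$$
\big\|F(y)-F(x)-F'(x)(y-x)-\tfrac12F''(x)(y-x)^2\big\|\le\frac{K\|y-x\|^{q}}{(p+1)(p+2)}, \tag{7}
$$

and integrating $F'-F'(x)$ along the segment from $y$ to $z$ gives

$$
\big\|F(z)-F(y)-F'(x)(z-y)\big\|\le\frac M2\big(\|y-x\|+\|z-x\|\big)\|z-y\|. \tag{8}
$$

We also use the Banach lemma: if $\|A\|<1$, then $I-A$ is invertible and $\|(I-A)^{-1}\|\le1/(1-\|A\|)$.

**Lemma 1.** *If the step (2) is defined and $x_n,y_n,x_{n+1}\in\Omega$, then*

$$
\|F(x_{n+1})\|\le\frac{K\|u_n\|^{q}}{(p+1)(p+2)}+2M\|u_n\|\,\|w_n\|+\frac M2\|w_n\|^2 .
$$

*Proof.* Write $x,y,z,u,w$ for $x_n,y_n,x_{n+1},u_n,w_n$. Applying $F'(x)$ to $u=-\Gamma_nF(x)$ and to $(I-L_n)w=\frac12L_nu$, we get

$$
F(x)+F'(x)u=0,\qquad F'(x)w+\tfrac12F''(x)(u,u)=-F''(x)(u,w).
$$

Hence the two vectors estimated in (7) and (8) add up to $F(z)+F''(x)(u,w)$. The claim follows from $\|z-x\|\le\|u\|+\|w\|$ and $\|F''(x)(u,w)\|\le M\|u\|\|w\|$. ∎

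## 3. Explicit bounds

Let $B$ and $\overline B$ denote open and closed balls. Assume (3), (4) and $\overline B(x_0,R\eta)\subseteq\Omega$. Multiplying the norm of $X$ by $1/\eta$ and that of $Y$ by $\beta/\eta$ does not affect the iterates. We may therefore assume that

$$\beta=\eta=1,\qquad M=a,\qquad K=b.$$

Put

$$
t_n=\gamma^{(q^n-1)/(q-1)},\qquad d_n=\Big(1+\frac{at_n}{2(1-at_n)}\Big)t_n\Delta^n. \tag{9}
$$

Then $t_0=1$, $d_0=1+s$ and $t_{n+1}=\gamma t_n^q=\gamma^{q^n}t_n\le t_n$. Thus $d_{k+1}\le\gamma^{q^n}\Delta\,d_k$ for $k\ge n$, and

$$
\sum_{k\ge n}d_k\le\frac{d_n}{1-\gamma^{q^n}\Delta}. \tag{10}
$$

For $n=0$ the right side is $R$, so every finite sum $d_0+\dots+d_n$ is less than $R$.

**Lemma 2.** *For every $n\ge0$ the step (2) is defined, $x_n,y_n\in B(x_0,R)$, and*

$$
\|x_n-x_0\|\le\sum_{k<n}d_k,\qquad \|\Gamma_n\|\le\Delta^{-n},\qquad \|u_n\|\le t_n\Delta^n. \tag{11}
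$$

*Moreover, $\|x_{n+1}-x_n\|\le d_n$ and $\|F(x_{n+1})\|\le t_{n+1}\Delta^{2n+2}$.*

*Proof.* For $n=0$, (11) follows from (3). Suppose that it holds for some $n$. Then $\|L_n\|\le a\|\Gamma_n\|\|u_n\|\le at_n<1$. By the Banach lemma, $w_n$ is defined and

$$
\|w_n\|\le\frac{at_n}{2(1-at_n)}\,t_n\Delta^n\le s\,t_n^2\Delta^n.
$$

The first of these inequalities gives $\|u_n\|+\|w_n\|\le d_n$. So $y_n$ and $x_{n+1}$ lie within $d_n$ of $x_n$, and within $d_0+\dots+d_n<R$ of $x_0$. In particular, they belong to $\Omega$.

Since $t_n\le1$, $\Delta<1$ and $2<q\le3$, Lemma 1 and (6) give

$$
\begin{aligned}
\|F(x_{n+1})\|&\le c\,t_n^q\Delta^{qn}+2as\,t_n^3\Delta^{2n}+\tfrac12as^2t_n^4\Delta^{2n}\\
&\le\gamma\Delta^2\,t_n^q\Delta^{2n}=t_{n+1}\Delta^{2n+2}.
\end{aligned}
$$

Also,

$$
\|I-\Gamma_nF'(x_{n+1})\|\le\Delta^{-n}a\,d_n\le a(1+s)=1-\Delta .
$$

By the Banach lemma, $\Gamma_{n+1}$ exists and $\|\Gamma_{n+1}\|\le\|\Gamma_n\|/\Delta\le\Delta^{-n-1}$. Multiplying this by the bound on $\|F(x_{n+1})\|$ gives $\|u_{n+1}\|\le t_{n+1}\Delta^{n+1}$. This proves (11) for $n+1$. ∎

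## 4. Convergence theorem

We now state and prove Theorem 1 of [9], in the original norms. Remark 1 compares the statement with its printed form.

**Theorem 1.** *Let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable on the open convex set $\Omega$. Assume (3) and (4), define $\Delta,\gamma,R$ by (5), and suppose that $\overline B(x_0,R\eta)\subseteq\Omega$. Then the method (2) is well defined, all $x_n,y_n$ lie in $B(x_0,R\eta)$, and $x_n$ converges to a solution $x^*\in\overline B(x_0,R\eta)$ of (1). This is the unique solution in*

$$B\Big(x_0,\frac2{M\beta}-R\eta\Big)\cap\Omega .$$

*For every $n\ge0$,*

$$
\|x^*-x_n\|\le\frac{2-at_n}{2(1-at_n)}\cdot\frac{t_n\Delta^n}{1-\gamma^{(2+p)^n}\Delta}\,\eta,
\qquad t_n=\gamma^{((2+p)^n-1)/(1+p)}. \tag{12}
$$

*If $b<\Phi_p(a)$, that is, if $\gamma<1$, the R-order of convergence is at least $2+p$.*

*Proof.* Normalize as in Section 3. By Lemma 2 and (10), $\{x_n\}$ is a Cauchy sequence and its limit $x^*$ satisfies (12). The case $n=0$ shows that $x^*\in\overline B(x_0,R)\subseteq\Omega$. Since $F(x_n)\to0$, we have $F(x^*)=0$. The right side of (12) is at most $Rt_n=R\theta^{q^n-1}$ with $\theta=\gamma^{1/(1+p)}$, which gives the R-order.

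Put $\rho=\|x^*-x_0\|\le R$, and let $z\in\Omega$ be a solution with $\|z-x_0\|<2/a-R$. By $\|\Gamma_0\|\le1$ and (8),

$$
\|z-x^*\|\le\|F'(x_0)(z-x^*)\|\le\frac a2\big(\rho+\|z-x_0\|\big)\|z-x^*\|.
$$

The coefficient on the right is less than $1$, so $z=x^*$.

Finally, $x^*$ itself lies in the uniqueness ball. Indeed, $aR=(1-\Delta)/(1-\gamma\Delta)\le1$, so $\rho\le1/a\le2/a-R$. Moreover, (8) with $x=y=x_0$ and $z=x^*$ gives $\rho\le1+a\rho^2/2$. This excludes $\rho=1/a$, because $a<1/2$. ∎

**Remark 1.** In [9], the conditions (4) appear in Lemma 2 and are used in the proof of the theorem, although its statement does not repeat them. We have also corrected two misprints.

* The definition of $R$ printed before the theorem lacks the denominator $1-\gamma\Delta$. That denominator occurs in formula (25) of [9] and is used in its first numerical example.
* The error bound (18) of [9] lacks the factor $\eta$, which occurs in formulas (20) and (23) from which it is derived.

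Example 2 below shows that both corrections are necessary.

**Remark 2.** Since the proof uses only (6), we may replace $\gamma$ everywhere, including in $R$, by

$$\gamma_*=\Delta^{-2}\big(c+2as+\tfrac12as^2\big).$$

The second condition in (4) then relaxes to $\gamma_*\le1$, that is, to $b\le\Phi_p(a)/(1-a)$.

If (4) holds and $K>0$, as assumed in [9], then $\gamma_*<\gamma\le1$. Hence the R-order is at least $2+p$ even when $b=\Phi_p(a)$. The radius also becomes strictly smaller, so it suffices in that case that $\Omega$ contain the open ball $B(x_0,R\eta)$ of Theorem 1.

## 5. Numerical results

**Example 1** ([9, Example 1]). On $\Omega=C[0,1]$ with the maximum norm, let

$$
F(x)(\sigma)=x(\sigma)-\sigma+\frac\sigma2\int_0^1\cos x(\tau)\,d\tau,\qquad x_0(\sigma)=\sigma .
$$

As computed in [9], (3) holds with $p=1$, $M=K=\frac12$ and

$$
\beta=\frac{3-\sin1}{2-\sin1+\cos1},\qquad \eta=\frac{\sin1}{2-\sin1+\cos1}.
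$$

Thus $a\approx0.3147$, $b\approx0.1559$ and $\Delta\approx0.6131$. To four decimals we obtain the following values.

| | $\gamma$ or $\gamma_*$ | Existence radius | Uniqueness radius |
|---|---|---|---|
| Theorem 1 | 0.5073 | 0.8840 | 2.2641 |
| Remark 2 | 0.4756 | 0.8597 | 2.2884 |

The radii in the first row agree with those reported in [9].

**Example 2.** Let $X=Y=\mathbb R$, $x_0=0$ and

$$F(x)=\frac{x^2}{8\eta}-x+\eta .$$

Take $\beta=1$, $M=1/(4\eta)$ and $K=b/\eta^{1+p}$, with a fixed $b\in(0,\Phi_p(1/4))$. Then $a=1/4$, and (3) and (4) hold. The zero nearest to $x_0$ is $(4-2\sqrt2)\eta>1.17\eta$.

Without the denominator $1-\gamma\Delta$, the existence radius would be $(1+s)\eta=\frac76\eta$. The interval $\Omega=(-1.17\eta,1.17\eta)$ contains the closed ball of that radius, but it contains no zero of $F$.

Now take $\Omega=\mathbb R$ and let $\eta\to\infty$. Then $|x^*-x_0|\to\infty$ while $a$ and $b$ stay fixed. So the factor $\eta$ cannot be omitted from (12).

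## 6. Conclusions

Under the hypotheses (3) and (4) and the inclusion $\overline B(x_0,R\eta)\subseteq\Omega$, the semilocal convergence theorem of Prashanth and Gupta follows from one residual estimate and one induction. The residual estimate is obtained by adding two Taylor remainders, and the induction works directly with the explicit bounds (11). A geometric series then gives convergence, the existence region and the a priori error bounds together. The same proof allows a slightly weaker condition on the Hölder constant.

## References

[1] V. Candela and A. Marquina, Recurrence relations for rational cubic methods I: The Halley method, Computing 44 (1990), 169–184.

[2] J. A. Ezquerro and M. A. Hernández, On a convex acceleration of Newton's method, J. Optim. Theory Appl. 100 (1999), 311–326.

[3] O. P. Ferreira and B. F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

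[4] G. Gundersen and T. Steihaug, On large-scale unconstrained optimization problems and higher order methods, Optim. Methods Softw. 25 (2010), 337–358.

[5] J. M. Gutiérrez and M. A. Hernández, Recurrence relations for the super-Halley method, Comput. Math. Appl. 36 (1998), no. 7, 1–8.

[6] M. A. Hernández and M. A. Salanova, Modification of the Kantorovich assumptions for semilocal convergence of the Chebyshev method, J. Comput. Appl. Math. 126 (2000), 131–143.

[7] Y. Ling and X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719.

[8] F. A. Potra and V. Pták, Nondiscrete induction and iterative processes, Pitman, Boston, 1984.

[9] M. Prashanth and D. K. Gupta, Recurrence relations for Super-Halley's method with Hölder continuous second derivative in Banach spaces, Kodai Math. J. 36 (2013), 119–136.

[10] M. Prashanth, D. K. Gupta and S. Singh, Semilocal convergence for the Super-Halley's method, Sib. Zh. Vychisl. Mat. 17 (2014), no. 1, 83–99.
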